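\documentclass{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\alg}{\textsf{ADAGB2}}
\newcommand{\ada}{\textsf{AdaGrad}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\interior}{int}

\title{Exact Hessians Can Trap Second-Order AdaGrad at Saddle Points:\\
Examples and Sharp Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \alg\ algorithm of Bellavia, Gratton, Morini and Toint extends \ada\ by
minimizing a quadratic model in a box. It is shown that its first-order
guarantee cannot be improved to a second-order one, even for almost all starting
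points. With exact Hessians and globally solved subproblems, the algorithm can
converge to a nondegenerate saddle point from an open set of starting points,
already for a quadratic in three variables. Such a trap survives small changes of
the objective and small relative errors in gradients, Hessians and steps. Two
sharp thresholds are proved for unconstrained problems. In dimension $n$, traps
with $m\geq1$ negative eigenvalues exist if and only if $m\leq n-2$. For $n\geq4$,
traps whose Hessian has norm at most $\theta\sqrt{\varsigma}/\kappa_s$ exist if and
only if $\theta>1$, where $\varsigma$ and $\kappa_s$ are parameters of the
algorithm. In the excluded cases, arbitrarily small isotropic relative noise makes
convergence to the saddle point an event of probability zero. The same is true of
the examples themselves when the Hessian is ignored.
\end{abstract}

\noindent\textbf{Keywords:} AdaGrad, second-order information, saddle points,
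trust regions, counterexamples.

\section{Introduction}

The \ada\ method \cite{DHS} can be viewed as a trust-region method whose region is
a box, each side being proportional to one component of the gradient. Bellavia,
Gratton, Morini and Toint \cite{BGMT} use this view to add bound constraints and
Hessian information to the stochastic method. Under conditions on the gradient
error, their algorithm \alg\ finds an $\epsilon$-approximate first-order critical
point in $\mathcal{O}(\epsilon^{-2})$ iterations. They list second-order
optimality among the questions left open.

The box collapses when the gradient vanishes, so a second-order guarantee cannot
hold for every starting point. There are however three reasons to expect one for
almost every starting point (see Table~\ref{tab:survey}).
\begin{itemize}
\item Gradient descent with a short step avoids strict saddle points from almost
every starting point, without using any Hessian.
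\item Classical trust-region methods with exact Hessians and exact subproblem
solutions leave such points, because the subproblem detects negative curvature.
\item Noise that excites every direction usually prevents convergence to a saddle
point.
\end{itemize}
We show that this expectation is wrong for \alg. The failure is caused by the use
of the Hessian: for the same objective, starting point and noise, the first-order
version of the algorithm almost surely does not converge to the saddle point.

\begin{table}[htbp]
\centering\footnotesize
\begin{tabular}{llll}
Method & Paper & Model Hessian & Behaviour at saddle points\\ \hline
Gradient descent, short step & \cite{Lee} & none & avoided for almost all $x_0$\\
Gradient descent, modified line search & \cite{MB} & none & avoided generically\\
Classical trust region & \cite{CGT} & exact & second-order convergence\\
\textsf{ASTR2} (radius uses curvature) & \cite{GT} & exact & second-order complexity bound\\
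Trust region, radius tied to criticality & \cite{RB} & wrong curvature & may attract\\
\alg, exact subproblem solutions & this paper & exact & may attract, even with noise
\end{tabular}
\caption{Some results on saddle points, each under the assumptions of its source.}
\label{tab:survey}
\end{table}

The problem is to minimize a twice continuously differentiable function
$f:\R^n\to\R$ on a box $\calF$, possibly equal to $\R^n$. A \emph{saddle point}
always means an interior point $x_*$ of $\calF$ where the gradient vanishes and
$H_*=\nabla^2f(x_*)$ is nonsingular with at least one negative eigenvalue. Its
\emph{index} is the number of negative eigenvalues. We write $G_k=\nabla f(x_k)$
and $H_k=\nabla^2f(x_k)$. Norms are Euclidean, and $\mathbb{P}_k$ is the
probability conditional on iterations $0,\ldots,k-1$.

\subsection{Related works}

Lee et al.\ \cite{Lee} prove almost-everywhere avoidance of strict saddle points
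for several first-order methods. Antonakopoulos et al.\ \cite{AMPW} state a result
of this type for first-order \ada, and Mu\c{s}at and Boumal \cite{MB} obtain one
with a modified line search. Escape caused by noise goes back to Pemantle
\cite{Pem}. For trust-region methods we refer to \cite[Chapter~6]{CGT} and to the
randomized method of \cite{DJSB}. Gratton and Toint \cite{GT} obtain second-order
guarantees for an \ada-like method whose radius involves a second-order
criticality measure. The box studied here also appears in the deterministic
algorithm \textsf{ASTR1B} \cite{GJKT}.

Attraction to saddle points is known in other situations. Pure Newton iterations
are attracted to every nondegenerate critical point, but they do not minimize the
model. A projected gradient method can be attracted to a saddle point on the
boundary of its feasible set \cite{NLR}, and a nonsmooth example without strict
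complementarity is given in \cite{Sparse}. Gradient descent can map an open set
exactly onto a saddle point, but this is undone by perturbing the step size
\cite[Remarks~6 and~12]{MB}. Closest to our work, Rieussec and Bastin
\cite[Section~4.6]{RB} study radii tied to a criticality measure and observe that
a model Hessian with the wrong sign of curvature can force convergence to a saddle
point. In our examples the objective is smooth, no bound is active, the Hessian is
exact and the model is minimized globally. We know of no earlier robust example
with these features.

Our proofs do not rely on these results. They borrow two classical ideas: noise
can push an iterate off an unstable equilibrium \cite{Pem}, and the Rayleigh
quotient is monotone along the power method for a positive semidefinite matrix.

\subsection{Summary of contributions}

Let $\omega=\sqrt{\varsigma}/\kappa_s$, where $\varsigma$ and $\kappa_s$ are the
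parameters of Algorithm~2.1 below. Items 1 to 3 concern \alg\ with exact Hessians
and globally solved subproblems.
\begin{enumerate}
\item For all $1\leq m\leq n-2$, we construct a saddle point of index $m$ that
attracts an open set. The attraction persists for an open set of Hessians and
under small relative errors, including unbiased noise that satisfies the
conditions of \cite{BGMT}.
\item For $n\geq4$ and every $\theta>1$, we construct such a saddle point with
$\|H_*\|<\theta\omega$.
\item Both ranges are optimal. If $\calF=\R^n$ and either $m\geq n-1$ or
$\lambda_{\max}(H_*)\leq\omega$, then small isotropic relative noise almost surely
prevents convergence to $x_*$ from any other point.
\item If $\calF=\R^n$, the same noise almost surely prevents the first-order
version of \alg\ from converging to the saddle points of our examples.
\end{enumerate}
Section~\ref{sec:algo} recalls the algorithm and defines a trap.
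Section~\ref{sec:trap} contains the examples and Section~\ref{sec:escape} proves
their optimality. Section~\ref{sec:concl} discusses what remains open.

\section{The algorithm}\label{sec:algo}

We first restate the method of \cite{BGMT}.

\begin{center}
\fbox{\parbox{0.95\textwidth}{
\textbf{Algorithm 2.1: \alg}
\begin{description}
\item[Step 0.] Choose $\varsigma,\tau\in(0,1]$, $\kappa_s\geq1$ and $x_0\in\calF$.
Let $k=0$ and $w_{-1,i}=\sqrt{\varsigma}$ for all $i$.
\item[Step 1.] Obtain an estimate $g_k$ of $G_k$ and let
\[
d_k=P_\calF(x_k-g_k)-x_k,\qquad w_{k,i}=\sqrt{w_{k-1,i}^2+d_{k,i}^2},\qquad
s^L_{k,i}=\frac{d_{k,i}}{\max(1,w_{k,i})}.
\]
\item[Step 2.] Choose a symmetric $B_k$ and let
$m_k(s)=g_k^Ts+\frac12s^TB_ks$. Let $s_k^Q$ minimize $m_k$ on the segment
$[0,s_k^L]$. Choose $s_k$ feasible for
\begin{equation}\label{sub}
\min_s\ m_k(s)\quad\mbox{subject to}\quad x_k+s\in\calF,\quad
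|s_i|\leq\kappa_s|d_{k,i}|/w_{k,i}\quad(1\leq i\leq n)
\end{equation}
and such that $m_k(s_k)\leq\tau\,m_k(s_k^Q)$.
\item[Step 3.] Let $x_{k+1}=x_k+s_k$, replace $k$ by $k+1$ and return to Step~1.
\end{description}}}
\end{center}

\noindent Four comments fix the setting.
\begin{enumerate}
\item In the \emph{exact variant}, $B_k=H_k$ and $s_k$ is a global minimizer of
\eqref{sub}, ties being broken in any measurable way. This step is acceptable for
every $\tau$. In the \emph{first-order variant}, $B_k=0$ and $s_k=s_k^L$. The
latter is \ada\ when $\varsigma=1$ and $\calF=\R^n$.

\item We have $\omega\leq1$ and $\kappa_s/w_{k,i}\leq1/\omega$. Thus $1/\omega$ is
the largest learning rate that the box can allow.

\item Let $W_k=\max_iw_{k,i}$. For $\calF=\R^n$ and $\nu\in[0,\frac12]$, the
\emph{isotropic oracle of level $\nu$} is
\begin{equation}\label{oracle}
g_k=G_k+\sigma_k\xi_k,\qquad
\sigma_k=\frac{\nu\sqrt{\varsigma}\,\|G_k\|}{W_{k-1}+\|G_k\|},
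\end{equation}
where $\xi_k$ is uniform on the unit ball and independent of the past. It is
unbiased and $\|g_k-G_k\|\leq\nu\|G_k\|$. Hence $\|G_k\|\leq2\|g_k\|$ and
$W_k\leq\frac32(W_{k-1}+\|G_k\|)$, which give
\begin{equation}\label{err}
\|g_k-G_k\|\leq3\nu\sqrt{\varsigma}\,\|g_k\|/W_k.
\end{equation}
This scaling makes the oracle admissible in \cite{BGMT}. Indeed, suppose that
$\|H_k\|\leq L$. In the exact variant, either
$|s_{k,i}|=\kappa_s|g_{k,i}|/w_{k,i}$ or $g_{k,i}=-(H_ks_k)_i$, so
$\|g_k\|\leq(W_k+L)\|s_k\|$. In the first-order variant,
$\|g_k\|\leq\max(1,W_k)\|s_k\|$. In both cases,
\[
|(G_k-g_k)^Ts_k|\leq3\nu(1+L)\|s_k\|^2
\quad\mbox{and}\quad\|g_k-G_k\|\leq2\nu\|d_k\|.
\]
These are pathwise forms of the directional condition AS.5 and of the
``controlled error'' condition of \cite{BGMT}.

\item For $\calF=\R^n$, we call a saddle point $x_*$ a \emph{trap} if there are a
nonempty open set $U$ and $\nu_1>0$ such that the exact variant with oracle
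\eqref{oracle} converges almost surely to $x_*$ for every $x_0\in U$ and every
$\nu\in[0,\nu_1]$. The value $\nu=0$ corresponds to exact gradients.
\end{enumerate}

\section{Convergence to saddle points}\label{sec:trap}

The smallest example shows the mechanism. Take $\varsigma=\kappa_s=1$ and
\begin{equation}\label{small}
f(x)=\frac12x^T\begin{pmatrix}1.065&-0.855&0.15\\-0.855&1.065&-0.15\\
0.15&-0.15&-0.3\end{pmatrix}x,\qquad
x_0=t\begin{pmatrix}50\\40\\-1\end{pmatrix},
\end{equation}
with $t>0$ small, so that $G_0=18t\,(1.05,0,0.1)^T$. Minimizing the model in $x_1$
annihilates the first gradient component, which freezes $x_1$ at the next
iteration. The same then happens to $x_2$, and the two variables move in turn.
Their alternation reverses the sign of the third gradient component at every
iteration. The exact model foresees this reversal and moves $x_3$ in the direction
of its \emph{current} partial derivative. The algorithm therefore performs
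gradient ascent in the concave variable, although $f$ decreases. The rest of this
section proves that the pattern is stable.

\subsection{A limiting iteration}

Let $A$ be a real square matrix, not necessarily symmetric. We say that $s$ is an
\emph{$A$-step at $y$} if, with $y^+=y+As$,
\begin{equation}\label{step}
|s_i|\leq|y_i|\quad\mbox{and}\quad s_iy_i^+=-|y_i|\,|y_i^+|\quad\mbox{for all }i.
\end{equation}
Thus $y_i^+>0$ forces $s_i=-|y_i|$, $y_i^+<0$ forces $s_i=|y_i|$, and
$|s_i|<|y_i|$ forces $y_i^+=0$. For symmetric $A$, these are the first-order
conditions for minimizing $y^Ts+\frac12s^TAs$ on the box $|s_i|\leq|y_i|$.
Relation \eqref{step} is homogeneous in $(y,s)$ and closed in $(A,y,s)$. Since
$\|s\|\leq\|y\|$, compactness gives the following property.
\begin{quote}
(P) If $\bar s$ is the only $A$-step at $\bar y$, then all $A$-steps at $y$ tend
to $\bar s$ as $y\to\bar y$.
\end{quote}

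An \emph{$A$-orbit} is a sequence with $y^{j+1}=y^j+As^j$, where $s^j$ is an
$A$-step at $y^j$. An \emph{$\eta$-orbit of $A$} is a sequence such that, for each
$j$, there are $\hat A$, $\hat y$ and an $\hat A$-step $\hat s$ at $\hat y$ with
\begin{equation}\label{pseudo}
\|\hat A-A\|\leq\eta,\qquad\|\hat y-y^j\|\leq\eta\|y^j\|,\qquad
\|y^{j+1}-y^j-A\hat s\|\leq\eta\|y^j\|.
\end{equation}
For $\eta\leq1$, this implies $\|\hat s\|\leq2\|y^j\|$ and
\begin{equation}\label{growth}
\|y^{j+1}\|\leq(2+2\|A\|)\,\|y^j\|.
\end{equation}
We call $A$ \emph{capturing} if there are an integer $N\geq1$ and a compact set
$K\subset\R^n\setminus\{0\}$ with nonempty interior such that every $A$-orbit with
$y^0\in K$ satisfies
\[
y^N\in\calC(K)=\{tz\mid0<t<\tfrac12,\ z\in\interior K\}.
\]
This property is stable in several ways.

\begin{lemma}\label{lem:stable}
Let $A$ be capturing, with data $N$ and $K$.
\begin{enumerate}
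\item[(i)] There is $\eta\in(0,1]$ such that every $\eta$-orbit of $A$ with
$y^0\in K$ has $y^N\in\calC(K)$.
\item[(ii)] Every matrix close enough to $A$ is capturing.
\item[(iii)] $EAE^{-1}$ is capturing for every positive diagonal $E$, and
$\diag(A,I_p)$ is capturing for every $p\geq1$.
\end{enumerate}
\end{lemma}

\begin{proof}
If (i) fails, choose a violating $(1/\ell)$-orbit for each integer $\ell$. By
\eqref{growth}, the vectors and matrices involved in its first $N$ steps are
bounded uniformly in $\ell$. A subsequence therefore converges, and its limit is
an $A$-orbit because \eqref{step} is closed. This orbit starts in $K$ and ends
outside the open set $\calC(K)$, a contradiction. Part (ii) follows, since an
$A'$-orbit is an $\eta$-orbit of $A$ when $\|A'-A\|\leq\eta$.

For (iii), $s$ is an $A$-step at $y$ if and only if $Es$ is an $EAE^{-1}$-step at
$Ey$, so we may use the set $EK$. In an appended identity block,
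$y_i^+=y_i+s_i$. Then $y_i^+>0$ would give $y_i^+=y_i-|y_i|\leq0$, and $y_i^+<0$
is excluded in the same way. These coordinates vanish after one step, and we may
use $K\times[-1,1]^p$.
\end{proof}

The next lemma reduces the verification of the property to linear algebra.

\begin{lemma}\label{lem:cycle}
Let $\Pi$ be a subspace, $\bar y\in\Pi\setminus\{0\}$ and $\calN$ an open ball
centred at $\bar y$. Suppose that every $A$-orbit with $y^0\in\calN$ satisfies
$y^2=T(y^0)$, where $T:\calN\to\Pi$ is continuous and agrees on $\calN\cap\Pi$
with a linear map $M:\Pi\to\Pi$. Suppose also that $M\bar y=\Lambda\bar y$, where
$\Lambda\in(0,1)$ is an algebraically simple eigenvalue and all others have
smaller modulus. Then $A$ is capturing, and $K$ can be a ball centred at $\bar y$.
\end{lemma}

\begin{proof}
The powers $(M/\Lambda)^\ell$ are bounded and converge to
$z\mapsto\phi(z)\bar y$, where $\phi$ is linear and $\phi(\bar y)=1$. Put
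$z=T(y^0)/\Lambda$, which tends to $\bar y$ as $y^0\to\bar y$. Choose a closed ball
$K\subset\calN\setminus\{0\}$ centred at $\bar y$ so small that, for $y^0\in K$,
\[
\phi(z)\in[\tfrac12,2]\quad\mbox{and}\quad
(M/\Lambda)^\ell z=\bar y+(M/\Lambda)^\ell(z-\bar y)\in\calN
\quad\mbox{for all }\ell\geq0.
\]
Homogeneity and induction then give
$y^{2\ell+2}=\Lambda^{\ell+1}(M/\Lambda)^\ell z
=\Lambda^{\ell+1}\phi(z)\,(\bar y+o(1))$, uniformly for $y^0\in K$. This vector
lies in $\calC(K)$ for large $\ell$.
\end{proof}

\subsection{Two families of saddle points}

The first family contains \eqref{small} and covers every index up to $n-2$.

\begin{lemma}\label{lem:index}
For $1\leq m\leq n-2$, there is a symmetric nonsingular capturing matrix of order
$n$ with exactly $m$ negative eigenvalues, norm less than $2$ and smallest
eigenvalue less than $-0.3$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:stable}(iii), we may assume that $n=m+2$. Write
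$\langle s\rangle=\frac1m\sum_{i\geq3}s_i$ and define $A$ by
\begin{align*}
(As)_1&=1.065\,s_1-0.855\,s_2+0.15\,\langle s\rangle,\\
(As)_2&=-0.855\,s_1+1.065\,s_2-0.15\,\langle s\rangle,\\
(As)_i&=0.15\,(s_1-s_2)-0.3\,s_i\qquad(i\geq3).
\end{align*}
With $E=\diag(1,1,m^{-1/2},\ldots,m^{-1/2})$, the matrix $EAE^{-1}$ is symmetric.
It has the eigenvalue $0.21$ on $(1,1,0,\ldots,0)$ and the eigenvalue $-0.3$ on
the $(m-1)$-dimensional space $s_1=s_2=\langle s\rangle=0$. On the remaining plane
it acts as
$\left(\begin{smallmatrix}1.92&0.15\sqrt2\\0.15\sqrt2&-0.3\end{smallmatrix}\right)$,
with eigenvalues $0.81\pm\sqrt{1.2771}$, that is $1.940\ldots$ and
$-0.320\ldots$ It remains to prove that $A$ is capturing.

Let $s$ be an $A$-step at $\bar y=(1.05,0,0.1,\ldots,0.1)$. Then $s_2=0$,
$|s_i|\leq0.1$ for $i\geq3$, and
\[
y_1^+=1.05+1.065\,s_1+0.15\,\langle s\rangle.
\]
This is negative if $s_1=-1.05$ and positive if $s_1=1.05$, so \eqref{step} forces
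$y_1^+=0$. Hence $s_1\leq-1.035/1.065<-0.97$ and
\[
y_i^+\leq0.1-0.15\times0.97+0.03<0\qquad(i\geq3).
\]
It follows that $s_i=0.1$ for $i\geq3$ and $s_1=-1$. The step is therefore unique,
and
\[
y^+=(0,\,0.84,\,-0.08,\ldots,-0.08)=0.8\,J\bar y,\quad\mbox{where}\quad
Jy=(y_2,y_1,-y_3,\ldots,-y_n).
\]
By (P), every step at a point $y$ near $\bar y$ has $|s_1|<|y_1|$, $y_2^+>0$ and
$y_i^+<0$ for $i\geq3$. Thus
\[
y_1^+=0,\qquad s_2=-|y_2|,\qquad s_i=y_i\quad(i\geq3).
\]
These equations determine $T_1(y)=Jy^+$ as a continuous function of $y$ with
values in $\Pi=\{y_2=0\}$. On $\Pi$, it agrees with the linear map $M_1$ given by
\[
s_1=-\frac{y_1+0.15\langle y\rangle}{1.065},\qquad
(M_1y)_1=-0.855\,s_1-0.15\langle y\rangle,\qquad
(M_1y)_i=-0.7\,y_i-0.15\,s_1\quad(i\geq3).
\]
This map equals $-0.7I$ on the subspace $y_1=\langle y\rangle=0$ of $\Pi$. On the
complementary invariant plane $y_3=\cdots=y_n$, it has the eigenvalue $0.8$ with
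eigenvector $\bar y$, and its trace is $(0.855+0.0225)/1.065-0.7$. The last
eigenvalue is therefore $-48/71$, of modulus less than $0.8$.

The signed permutation $J$ commutes with $A$, so it maps orbits to orbits. As
$J^2=I$, we obtain $y^2=T_1(T_1(y^0))$ for $y^0$ near $\bar y$.
Lemma~\ref{lem:cycle} applies with $M=M_1^2$ and $\Lambda=0.64$.
\end{proof}

To bring the norm close to one, we weaken the coupling between the two alternating
variables. They then converge very fast, and the concave direction must keep pace
with them. An additional variable achieves this by making the remaining
two-step dynamics nilpotent in a limiting case.

\begin{lemma}\label{lem:norm}
For $n\geq4$ and $\theta>1$, there is a symmetric nonsingular capturing matrix of
order $n$ with norm less than $\min(\theta,2)$ and exactly one negative
eigenvalue, which is less than $-0.3$.
\end{lemma}

\begin{proof}
We may again assume that $n=4$. Choose $\rho\in(0,1)$ such that $a=1+\rho$
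satisfies $a^2<\min(\theta,2)$, and let
\[
Y=a\begin{pmatrix}1&-\rho\\-\rho&1\end{pmatrix},\quad
Z=\begin{pmatrix}\frac12&\frac12\\[2pt]\frac12&0\end{pmatrix},\quad
C=\begin{pmatrix}\frac32&-(\frac12+\rho^2)/\rho\\[2pt]2&-(1+\rho^2)/\rho\end{pmatrix},\quad
A_\varepsilon=\begin{pmatrix}Y&\varepsilon^2C^T\\C&Z\end{pmatrix}.
\]
We first show that the block triangular matrix $A_0$ is capturing.

At $\bar y=(a,0,1,1)$, a step has $s_2=0$ and $y_1^+=a(1+s_1)$. Since $a>1$,
\eqref{step} forces $s_1=-1$. Next, $y_4^+=-1+s_3/2<0$, so $s_4=1$. Finally
$y_3^+=s_3/2$, and $s_3y_3^+\leq0$ gives $s_3=0$. The only step is thus
$(-1,0,0,1)$, and it leads to $\bar y^1=(0,a\rho,0,-1)$.

At $\bar y^1$, a step has $s_1=s_3=0$ and $y_2^+=a(\rho+s_2)$, which forces
$s_2=-\rho$. Then $y_4^+=\rho^2>0$, so $s_4=-1$. The only step is
$(0,-\rho,0,-1)$, and it leads to $(a\rho^2,0,\rho^2,\rho^2)=\rho^2\bar y$.

By (P), every orbit starting near $\bar y$ therefore satisfies
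\begin{equation}\label{pattern}
\begin{array}{lll}
y_1^1=y_3^1=0,\quad&s_2^0=-|y_2^0|,\quad&s_4^0=y_4^0,\\[3pt]
s_1^1=s_3^1=0,&y_2^2=0,&s_4^1=y_4^1.
\end{array}
\end{equation}
These equations determine $y^2=T(y^0)$ continuously, with values in
$\Pi=\{y_2=0\}$. On $\Pi$ they define a linear map $M$, and $(My)_1=\rho^2y_1$.
For $y\in\Pi$ with $y_1=0$, the linear equations \eqref{pattern} give
$s_3^0=-2y_3-y_4$, then $y_4^1=\frac12y_4-y_3$, and finally
\[
My=(\tfrac12y_4-y_3)\,(0,0,\tfrac12,1).
\]
The square of this restriction is zero. The eigenvalues of $M$ are thus $\rho^2$,
$0$ and $0$, and $A_0$ is capturing by Lemma~\ref{lem:cycle}.

By Lemma~\ref{lem:stable}(ii), $A_\varepsilon$ is capturing for small
$\varepsilon>0$. By part (iii) with $E=\diag(1,1,\varepsilon,\varepsilon)$, so is
the symmetric matrix
$\left(\begin{smallmatrix}Y&\varepsilon C^T\\\varepsilon C&Z\end{smallmatrix}\right)$.
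As $\varepsilon\to0$, its eigenvalues tend to $a^2$, $1-\rho^2$ and
$(1\pm\sqrt5)/4$. Since $(1-\sqrt5)/4<-0.3$, any small enough $\varepsilon$ will
do.
\end{proof}

\subsection{Application to the \alg\ algorithm}

We now pass from the limiting iteration to the actual algorithm, with its varying
weights.

\begin{theorem}\label{thm:trap}
Let $A$ be symmetric, nonsingular and capturing. There is $\nu>0$ with the
following property. Let $f$ be twice continuously differentiable, and let $x_*$ be
an interior point of $\calF$ with $\nabla f(x_*)=0$ and
$\|\nabla^2f(x_*)-\omega A\|\leq\nu$. Then there is a nonempty open set $U$, whose
closure contains $x_*$, such that the iterates of \alg\ converge R-linearly to
$x_*$ whenever $x_0\in U$ and, for all $k$,
\begin{equation}\label{tol}
\|g_k-G_k\|\leq\nu\|G_k\|,\qquad\|B_k-H_k\|\leq\nu,\qquad
\|s_k-\hat s_k\|\leq\nu\|G_k\|,
\end{equation}
where $\hat s_k$ is some first-order critical point of \eqref{sub}. The set $U$
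can be chosen so that all iterates stay in a prescribed neighbourhood of $x_*$.
\end{theorem}

\begin{proof}
Take $N$, $K$ and $\eta$ from Lemma~\ref{lem:stable}, and choose $\nu$ such that
\[
\nu\,(6/\omega+\|A\|)\leq\eta\quad\mbox{and}\quad4\nu\leq\omega/\|A^{-1}\|.
\]
Let $r>0$ be so small that the ball $\|x-x_*\|\leq2r$ lies in $\calF$ and in the
prescribed neighbourhood, and that $\|\nabla^2f(x)-\omega A\|\leq2\nu$ on it.
Integrating the Hessian gives
\begin{equation}\label{errbound}
\|\nabla f(x)\|\geq2\nu\|x-x_*\|\quad\mbox{for }\|x-x_*\|\leq2r.
\end{equation}
Put $y^k=G_k/\omega$ and $D_k=\diag(\kappa_s/w_{k,i})$, so that
$\|\omega D_k\|\leq1$. Call iteration $k$ \emph{regular} if $\|x_k-x_*\|\leq r$
and $\sum_{j\leq k}\|y^j\|^2\leq\beta^2$. We have
$\|d_j\|\leq\|g_j\|\leq2\omega\|y^j\|$, hence $\|\hat s_k\|\leq2\|y^k\|$ and
$\|s_k\|\leq3\|y^k\|$. We can therefore fix $\beta>0$ so small that, at every
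regular iteration, $d_k=-g_k$, the constraint $x_k+s\in\calF$ in \eqref{sub} is
redundant, $\|s_k\|\leq r$ and $\|\omega D_k-I\|\leq\nu$.

At such an iteration, the first-order conditions for \eqref{sub} say that
$\hat s_k$ is a $(D_kB_k)$-step at $D_kg_k$. Moreover,
\begin{align*}
\|D_kB_k-A\|&\leq\|D_k(B_k-\omega A)\|+\|(\omega D_k-I)A\|
 \leq\nu\,(3/\omega+\|A\|),\\
\|D_kg_k-y^k\|&\leq\|D_k(g_k-G_k)\|+\|(\omega D_k-I)y^k\|\leq2\nu\|y^k\|,\\
\|y^{k+1}-y^k-A\hat s_k\|&\leq(2\nu/\omega)\|s_k\|+\|A\|\,\|s_k-\hat s_k\|
 \leq\nu\,(6/\omega+\|A\|)\,\|y^k\|.
\end{align*}
So \eqref{pseudo} holds at every regular iteration.

For $t_0>0$, define
\[
U=\{x\mid\|x-x_*\|<r\mbox{ and }\nabla f(x)/\omega\in t\interior K
\mbox{ for some }t\in(0,t_0)\}.
\]
This set is open, and its closure contains $x_*$ by the inverse function theorem.
Let $x_0\in U$. Iteration $0$ is regular if $t_0$ is small. Suppose that
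iterations $0,\ldots,k$ are regular. Then $y^0,\ldots,y^{k+1}$ is an $\eta$-orbit.
By Lemma~\ref{lem:stable}(i) and homogeneity, whenever $\ell N\leq k+1$ we have
$y^{\ell N}\in tK$ for some $t\in(0,2^{-\ell}t_0]$. With \eqref{growth}, this gives
\begin{equation}\label{decay}
\|y^j\|\leq t_0\,2^{-\lfloor j/N\rfloor}(2+2\|A\|)^N\max_{z\in K}\|z\|
\qquad(j\leq k+1).
\end{equation}
Since $\|x_{k+1}-x_*\|\leq2r$, inequalities \eqref{errbound} and \eqref{decay}
show that iteration $k+1$ is regular, provided $t_0$ is below a bound independent
of $k$. All iterations are thus regular, and the same two inequalities give
R-linear convergence.
\end{proof}

The theorem covers the exact variant, and also any subproblem solver that returns
a sufficiently accurate first-order critical point of \eqref{sub}. The errors in
\eqref{tol} may be random or adversarial. With $m=1$ in Lemma~\ref{lem:index}, it
proves convergence to the origin in \eqref{small} for all small $t>0$.

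\section{Escape from saddle points}\label{sec:escape}

We now show that Lemmas~\ref{lem:index} and~\ref{lem:norm} have the best possible
ranges. The minimizer of \eqref{sub} can be a discontinuous function of the
iterate, so we do not use stable manifolds. We look instead for a bounded function
of the \emph{direction} of $x_k-x_*$ that small noise can always decrease.

\subsection{The quadratic framework}

In this subsection $A$ is symmetric and nonsingular, and $v$ is a unit eigenvector
associated with a negative eigenvalue. Given $x$ and an error $e$, put $g=Ax+e$.
An \emph{exact successor} of $x$ is a point $x^+=x+s$, where $s$ is a global
minimizer of $g^Ts+\frac12s^TAs$ on the box $|s_i|\leq|g_i|$. The
\emph{first-order successor} is $x^+=x-g$. The main tool is the following
inequality.

\begin{lemma}\label{lem:key}
Let $x^+$ be an exact successor of $x$. Let $\lambda\in[0,1)$, $\rho=1-\lambda$
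and
\[
Q(z)=z^T(A-\lambda I)z,\qquad r=(A-\lambda I)x,\qquad h=x^+-\rho x,\qquad
p=\rho(r+e)-\lambda h.
\]
Then
\begin{equation}\label{key}
Q(x^+)\leq\rho^2Q(x)-\rho\|h\|^2-p^T(I-A)p
-2\rho\,e^T\big[\lambda e+(1+\lambda)h+\lambda r\big].
\end{equation}
\end{lemma}

\begin{proof}
The box is convex and contains $s$ and $-g$, so it contains
$s'=\lambda s-\rho g$. Substitution gives $p=\rho g-\lambda x^+$ and
$x+s'=\rho x-p$. Twice the model value at $s$ equals
$(x+s)^TA(x+s)-x^TAx+2e^Ts$. Comparing $s$ with $s'$ therefore yields
\[
(x^+)^TAx^+\leq(\rho x-p)^TA(\rho x-p)-2\rho\,e^T(s+g).
\]
Since $p-\rho Ax=\rho e-\lambda x^+$, completing the square gives
\[
(\rho x-p)^TA(\rho x-p)
=\rho^2x^TAx+\|\rho e-\lambda x^+\|^2-\rho^2\|Ax\|^2-p^T(I-A)p.
\]
The bound $\|s\|\leq\|g\|$ gives $-\|Ax\|^2\leq-\|s\|^2+2e^TAx+\|e\|^2$. Combining
these three relations,
\[
(x^+)^TAx^+\leq\rho^2x^TAx+\lambda^2\|x^+\|^2-\rho^2\|s\|^2-p^T(I-A)p
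-2\rho\,e^T\big[\lambda e+\lambda x^++\lambda Ax+s\big].
\]
Inequality \eqref{key} now follows from the identities
\begin{align*}
\lambda^2\|x^+\|^2-\rho^2\|s\|^2&=\lambda\|x^+\|^2-\rho^2\lambda\|x\|^2-\rho\|h\|^2,\\
\lambda x^++\lambda Ax+s&=(1+\lambda)h+\lambda r,
\end{align*}
which use only $s=x^+-x$ and $\lambda+\rho=1$.
\end{proof}

Let $P_+$ and $P_-$ be the orthogonal projectors onto the positive and negative
spectral subspaces of $A$. For $x\neq0$, define
\[
R_A(x)=\frac{x^TAx}{\|x\|^2}\quad\mbox{and}\quad
S_A(x)=\frac{\|P_+x\|^2}{\|x\|^2}.
\]

\begin{lemma}\label{lem:kick}
Let $x\neq0$ satisfy $x^TAx\geq0$.
\begin{enumerate}
\item[(i)] Suppose that $A\preceq I$ or that $A$ has at most one positive
eigenvalue. Then there are errors $e$ of arbitrarily small norm for which every
exact successor satisfies $x^+\neq0$ and $R_A(x^+)<R_A(x)$.
\item[(ii)] Suppose that $A\preceq2I$. Then there are errors $e$ of arbitrarily
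small norm for which the first-order successor satisfies $x^+\neq0$ and
$S_A(x^+)<S_A(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We start with (i) in the case $A\preceq I$. It suffices to obtain $Q(x^+)<0$ for
some $\lambda\leq R_A(x)$.

If $x$ is not an eigenvector, take $e=0$ and $\lambda=R_A(x)\in[0,1)$. Then
$Q(x)=0$ and $r\neq0$, and \eqref{key} gives
$Q(x^+)\leq-\rho\|h\|^2-p^T(I-A)p\leq0$. If the middle expression vanished, we
would have $h=0$, $p=\rho r$ and $Ar=r$. This would imply
$\|r\|^2=r^T(A-\lambda I)x=\rho\,r^Tx=\rho\,Q(x)=0$, which is false. Hence
$Q(x^+)<0$.

If $Ax=\alpha x$, then $\alpha\in(0,1]$. Take $e=\varepsilon v$ with any
$\varepsilon>0$, and put $\delta=v^Th$. We have $v^Tr=0$, $\|h\|^2\geq\delta^2$
and $p^T(I-A)p\geq(v^Tp)^2=(\rho\varepsilon-\lambda\delta)^2$. Since
\[
\rho\delta^2+(\rho\varepsilon-\lambda\delta)^2+2\rho\lambda\varepsilon^2
+2\rho(1+\lambda)\varepsilon\delta
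=\rho(\delta+\varepsilon)^2+\lambda^2\delta^2+\rho\lambda\varepsilon^2,
\]
inequality \eqref{key} gives
\[
Q(x^+)\leq\rho^2(\alpha-\lambda)\|x\|^2-\rho\lambda\varepsilon^2.
\]
If $\alpha<1$, this is negative for $\lambda=\alpha$. If $\alpha=1$, it is
negative for $\lambda<1$ so close to $1$ that
$\rho^2\|x\|^2<\lambda\varepsilon^2$.

In the remaining case of (i), $A$ has a single positive eigenvalue $\alpha>1$,
with eigenvector $u$, and is negative definite on $u^\perp$. We show that
$(x^+)^TAx^+<0$. When $e=0$, it suffices to find a feasible $s'$ with
$x+s'\in u^\perp\setminus\{0\}$. There are three possibilities.
\begin{itemize}
\item If $x$ is not a multiple of $u$, take $e=0$ and $s'=-Ax/\alpha$.
\item If $x$ is a multiple of $u$ with at least two nonzero entries, take $e=0$.
Then $g=\alpha x$. As $\alpha>1$, the feasible points $x+s'$ contain a
neighbourhood of the origin in a coordinate subspace of dimension at least two.
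This subspace meets $u^\perp$ nontrivially.
\item If $x$ is a multiple of $u$ with one nonzero entry, say the first, then the
first variable is decoupled from the others and $A_{22}<0$. Take
$e=(0,\varepsilon,0,\ldots,0)$ with $\varepsilon>0$. The subproblem separates, its
solution is $s=-x-e$, and $(x^+)^TAx^+=A_{22}\varepsilon^2<0$.
\end{itemize}

For (ii), note that $P_+x\neq0$ and $x^+=(I-A)x-e$. If $P_-x\neq0$, take $e=0$.
Then $\|P_+x^+\|\leq\|P_+x\|$ and $\|P_-x^+\|>\|P_-x\|$, so $S_A$ decreases
strictly. If $P_-x=0$, take $e=\varepsilon v$ with $\varepsilon>0$. Then
$P_-x^+\neq0$ and $S_A(x^+)<1=S_A(x)$.
\end{proof}

\subsection{Application to the \alg\ algorithm}

\begin{theorem}\label{thm:escape}
Let $\calF=\R^n$, let $f$ be twice continuously differentiable and let $x_*$ be a
saddle point. Suppose that one of the following holds:
\begin{enumerate}
\item[(a)] the exact variant is used and $\lambda_{\max}(H_*)\leq\omega$;
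\item[(b)] the exact variant is used and $H_*$ has at most one positive eigenvalue;
\item[(c)] the first-order variant is used and $\lambda_{\max}(H_*)<2$.
\end{enumerate}
Then there is $\nu_0>0$ such that, with the oracle \eqref{oracle} of any level
$\nu\in(0,\nu_0]$ and from any $x_0\neq x_*$,
\[
\mathbb{P}[x_k\to x_*]=0.
\]
\end{theorem}

\begin{proof}
Assume that $x_*=0$ and $f(0)=0$. For $w\in[\sqrt{\varsigma},\infty)^n$, let
$D(w)=\diag(\kappa_s/w_i)$ in cases (a) and (b), and $D(w)=\diag(1/\max(1,w_i))$
in case (c). In all cases $\sqrt{\varsigma}/w_i\leq D(w)_{ii}\leq1/\omega$. The
matrix $A(w)=D(w)^{1/2}H_*D(w)^{1/2}$ has the inertia of $H_*$. It satisfies
$A(w)\preceq I$ in case (a) and $A(w)\preceq2I$ in case (c).

\medskip\noindent\emph{Step 1: descent near the saddle point.}
Let $D_k=D(w_k)$ and $\gamma_k=(g_k^TD_kg_k)^{1/2}$. Then
$\|s_k\|\leq\|D_kg_k\|\leq\gamma_k/\sqrt\omega$ and
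$\gamma_k\geq\sqrt{\varsigma}\,\|g_k\|/W_k$, so \eqref{err} gives
\[
|(G_k-g_k)^Ts_k|\leq3\nu\gamma_k^2/\sqrt\omega.
\]
There is $c_0>0$, depending only on $H_*$ and $\omega$, such that
$g_k^Ts_k+\frac12s_k^TH_ks_k\leq-3c_0\gamma_k^2$ for $x_k$ near $0$. For the exact
variant, compare $s_k$ with the feasible step $-tD_kg_k$, where
$t=\omega/(\|H_*\|+1)$, whose model value is at most $-t\gamma_k^2/2$. For the
first-order variant, use $s_k=-D_kg_k$, $D_k\preceq I$ and
$H_k\preceq\bar\lambda I$ for some fixed $\bar\lambda\in(0,2)$.

Let $\nu_0=\min(\frac12,c_0\sqrt\omega/3)$. As $x_k\to0$, the step tends to zero
and the second-order Taylor remainder is $o(\|s_k\|^2)$, uniformly in the weights
and the noise. Hence
\[
f(x_{k+1})\leq f(x_k)-c_0\gamma_k^2\quad\mbox{for $x_k$ near $0$.}
\]
On the event $x_k\to0$, it follows that $f(x_k)\geq0$ for large $k$ and that
$\sum_k\gamma_k^2<\infty$. The weights are then bounded, because
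$w_{k,i}-w_{k-1,i}\leq g_{k,i}^2/w_{k,i}\leq\gamma_k^2/\sqrt{\varsigma}$.

\medskip\noindent\emph{Step 2: almost surely, no iterate equals $0$.}
Let $x_k\neq0$. If $G_k=0$, then $x_{k+1}=x_k$. Otherwise $g_k$ has a conditional
density. If $s_k=-x_k$, then for each $i$ either
$(D_k)_{ii}|g_{k,i}|=|x_{k,i}|$ or, in the exact variant, $g_{k,i}=(H_kx_k)_i$.
Given $w_{k-1}$, the quantity $(D_k)_{ii}|g_{k,i}|$ is strictly increasing in
$|g_{k,i}|$. So only finitely many values of $g_k$ can lead to $x_{k+1}=0$.

\medskip\noindent\emph{Step 3: a uniform chance of progress.}
For $x\neq0$, let $V(x,w)=R_{A(w)}(D(w)^{-1/2}x)$ in cases (a) and (b), and
$V(x,w)=S_{A(w)}(D(w)^{-1/2}x)$ in case (c). The function $V$ is bounded and
invariant under scaling of $x$. It is also continuous, since $A(w)$ is nonsingular
and its spectral projectors therefore vary continuously. Fix an integer
$\overline W\geq1$ and let
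\[
\Sigma_c=\{(x,w)\mid0<\|x\|\leq c,\ f(x)\geq0,\
w\in[\sqrt{\varsigma},\overline W]^n\}.
\]
We claim that there is $c\in(0,1)$ with the following property. For each state
$(x_k,w_{k-1})\in\Sigma_c$, the unit ball contains a ball of radius $c$ such that,
for $\xi_k$ in this ball and however ties are broken,
\begin{equation}\label{progress}
x_{k+1}\neq0\quad\mbox{and}\quad V(x_{k+1},w_k)\leq V(x_k,w_{k-1})-c.
\end{equation}

If not, there are states $(x^j,w^j)\in\Sigma_{1/j}$ for which the property fails
with $c=1/j$. Along a subsequence, $x^j/\|x^j\|\to u$ and $w^j\to w$, and
$f(x^j)\geq0$ gives $u^TH_*u\geq0$. The noise amplitudes in \eqref{oracle},
divided by $\|x^j\|$, tend to
\[
\sigma=\nu\sqrt{\varsigma}\,\|H_*u\|/\max_iw_i>0.
\]
Write $D=D(w)$ and apply Lemma~\ref{lem:kick} to $A(w)$ and $D^{-1/2}u$. We obtain
an error of the form $e=\sigma D^{1/2}\bar\xi$ with $\|\bar\xi\|<1$. By the choice
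of the states, there are $\xi^j\to\bar\xi$ and corresponding steps $s^j$ that
violate \eqref{progress} with $c=1/j$.

The updated weights tend to $w$, and the gradient estimates divided by $\|x^j\|$
tend to $H_*u+\sigma\bar\xi$. The vectors $s^j/\|x^j\|$ are bounded, so we may
assume that they converge to some $s$. Then $D^{-1/2}(u+s)$ is a successor of
$D^{-1/2}u$, of the relevant type, for the matrix $A(w)$ and the error $e$. This
is immediate for the first-order variant. For the exact variant, the rescaled
boxes converge and the rescaled models converge uniformly on bounded sets, so a
limit of global minimizers is a global minimizer. Lemma~\ref{lem:kick} now gives
$u+s\neq0$ and $V(u+s,w)<V(u,w)$. By continuity, \eqref{progress} holds with
$c=1/j$ for large $j$. This contradiction proves the claim.

\medskip\noindent\emph{Step 4: conclusion.}
Choose an integer $N$ with $Nc>2\sup|V|$, so that \eqref{progress} cannot hold at
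$N$ consecutive iterations. Let $\mathcal{E}_k$ be the event that
$(x_k,w_{k-1})\notin\Sigma_c$ or \eqref{progress} holds. Step~3 gives
$\mathbb{P}_k[\mathcal{E}_k]\geq c^n$, and therefore
\[
\mathbb{P}_k[\mathcal{E}_k\cap\cdots\cap\mathcal{E}_{k+N-1}]\geq c^{nN}.
\]
On this intersection, one of the $N$ states lies outside $\Sigma_c$. The
probability of staying in $\Sigma_c$ during $\ell$ given consecutive blocks of $N$
iterations is thus at most $(1-c^{nN})^\ell$. Hence, almost surely and for every
integer $\overline W$, the state is outside the corresponding $\Sigma_c$
infinitely often. But Steps~1 and~2 show that, almost surely on the event
$x_k\to0$, the state eventually stays in $\Sigma_c$ for some $\overline W$. This
event therefore has probability zero.
\end{proof}

The two theorems combine into the announced thresholds. Call $f$ \emph{admissible}
if it is twice continuously differentiable, is bounded below and has a Lipschitz
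gradient. These are the assumptions made on the objective in \cite{BGMT}.

\begin{corollary}\label{cor:sharp}
Let $\calF=\R^n$ and fix any $\varsigma,\tau\in(0,1]$ and $\kappa_s\geq1$.
\begin{enumerate}
\item[(i)] For $1\leq m\leq n$, some admissible function has a trap of index $m$
if and only if $m\leq n-2$.
\item[(ii)] For $n\geq4$, some admissible function has a trap with
$\|H_*\|\leq\theta\sqrt{\varsigma}/\kappa_s$ if and only if $\theta>1$.
\end{enumerate}
In both cases the trap and its set $U$ can be chosen so that all iterates of the
exact variant started in $U$ satisfy $\lambda_{\min}(H_k)<-0.3\,\omega$, while the
first-order variant converges to the trap with probability zero, from every
$x_0\neq x_*$ and for every small enough level $\nu>0$.
\end{corollary}

\begin{proof}
The ``only if'' statements follow from cases (b) and (a) of
Theorem~\ref{thm:escape}. For the converse, take $A$ from Lemma~\ref{lem:index} or
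Lemma~\ref{lem:norm}, and let
\[
f(x)=\omega\left(\frac12x^TAx+\frac{\|x\|^4}{1+\|x\|^2}\right)
=\omega\left(\frac12x^T(A+2I)x-1+\frac1{1+\|x\|^2}\right).
\]
This function has a bounded Hessian and is bounded below by $-\omega$. The origin
is a critical point with Hessian $\omega A$. For small levels, the exact variant
with oracle \eqref{oracle} satisfies \eqref{tol}, so the origin is a trap by
Theorem~\ref{thm:trap}. That theorem also keeps the iterates in a neighbourhood
where $\lambda_{\min}(\nabla^2f)<-0.3\,\omega$. Finally $\|\omega A\|<2$, so
Theorem~\ref{thm:escape}(c) applies.
\end{proof}

\section{Conclusions and perspectives}\label{sec:concl}

The first-order complexity bound of \cite{BGMT} has no second-order counterpart
for \alg\ as stated. On the functions of Corollary~\ref{cor:sharp}, and from an
open set of starting points, the exact variant never reaches a point where
$\lambda_{\min}(\nabla^2f)\geq-0.3\,\omega$. Neither a small perturbation of the
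starting point nor small relative noise removes the obstruction. Traps require at
least two positive eigenvalues and a largest eigenvalue above
$\sqrt{\varsigma}/\kappa_s$, and neither threshold can be raised. A second-order
theory that does not restrict the curvature must therefore change the algorithm or
the noise. Making the radius depend on negative curvature, as in \cite{GT}, is one
way to do so.

Our examples are local and concern accurately solved subproblems. They say nothing
about Cauchy steps or early truncation of a Krylov solver, nor about how often
traps occur in applications. We have not characterized the individual Hessians
that produce traps. In dimension three, our results only place the critical value
of $\theta$ between $1$ and $1.95$.

\end{document}
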